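# Selection of aggregation samples on undirected and directed graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The choice of the local aggregations that a node should keep, in order to estimate a bandlimited graph signal from noisy data, is studied. The error is measured by the determinant of its covariance matrix. For general linear observations of $K$ unknowns, minimizing this determinant is NP-hard even up to a factor exponential in $K$. We show that aggregation at one node of an undirected graph is an exception: a selection within a factor $1+\epsilon$ of the optimum can be found in quasi-polynomial time. The reason is that, for any real eigenvalues and any bandwidth, the aggregations before and after a given instant are coupled through polylogarithmically many directions. We then show that both hypotheses matter. On the directed cycle, where aggregation reduces to sampling in time, the problem is NP-hard to approximate within $\exp(K^{1-\xi})$ for every $\xi>0$. The same holds on undirected graphs when two nodes take samples.

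## I. Introduction

Marques, Segarra, Leus and Ribeiro [1] showed that a bandlimited graph signal can be recovered from the values that one node sees as the graph-shift operator is applied repeatedly. With noise, it matters which of these values are kept. They optimize the log-determinant of the error covariance over the starting point of an evenly spaced selection, and leave unrestricted selections to future work. Related studies address recoverability and frame bounds for iterated operators [2], [3], and randomized aggregations [4].

Unrestricted selection is an instance of D-optimal design. With $K$ unknowns and $K$ samples, the best general guarantee that we know of is a factor $e^{K+o(K)}$ in the determinant [5], and a factor $c^K$ is NP-hard for some $c>1$ [6]. Oversampling by a constant factor improves the base of this exponential [7], [8].

This paper asks whether the difficulty of the selection depends on the graph that generates the samples. It does, and classical time sampling is on the hard side. For undirected graphs, we replace the exponential factor by $1+\epsilon$, in quasi-polynomial time and for every sample budget. For the directed cycle with a prescribed support and horizon, we prove that a nearly exponential factor is NP-hard. Earlier work on the cycle relates orthogonal sampling sets to cliques and identifies tractable cases [9]. We also show that a second sampling node destroys the tractability of the undirected case.

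The main step is a low-rank property of the projector onto a space of real exponentials. Analogous estimates are known for a single frequency band [10]. Ours is uniform over all real spectra. Its proof uses multipole expansions [11] and a displacement equation, in the spirit of [12]. The algorithm is a pruned dynamic program. Related programs appear in sensor scheduling [13], for quantum spin chains [14], and for determinant maximization with tridiagonal matrices [15].

Section II formulates the problem. Section III proves the low-rank property, and Section IV turns it into an algorithm. The hardness results are in Section V, and Section VI concludes.

**Notation:** We write $[T]:=\{0,\dots,T-1\}$. The matrix $\mathbf X_{\mathcal A}$ collects the rows of $\mathbf X$ indexed by $\mathcal A$. The submatrix with rows $\mathcal B$ and columns $\mathcal A$ is $\mathbf X[\mathcal B,\mathcal A]$, and $\mathbf X[\mathcal A]:=\mathbf X[\mathcal A,\mathcal A]$. The *cut* of a $T\times T$ matrix at $s$ is its block with rows $t\ge s$ and columns $t'<s$. Norms are Euclidean or spectral, except for the Frobenius norm $\|\cdot\|_F$. The entrywise product is $\circ$.

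## II. Selection of aggregation samples

### A. Observation model and error metric

Let $\mathbf S=\mathbf V\boldsymbol\Lambda\mathbf V^{-1}$ be a shift operator on a graph with $N$ nodes. Let $\mathbf x$ be a combination of $K$ known eigenvectors, numbered $1,\dots,K$. After $t$ shifts, node $i$ holds

$$[\mathbf S^t\mathbf x]_i=\sum_{k=1}^K\lambda_k^t\,V_{ik}\,\widehat x_k .$$

As in [1, Prop. 1], the active eigenvalues are distinct and the entries $V_{ik}$ are nonzero. The available shifts are $t\in[T]$, for a *horizon* $T\ge\max(K,2)$. The default in [1] is $T=N$, and its Remark 2 discusses other values. Define the $T\times K$ Vandermonde matrix $\boldsymbol\Psi$ by $\Psi_{tk}=\lambda_k^t$.

The observations carry zero-mean noise with covariance $\mathbf R\succ0$. A *schedule* is a set $\mathcal T\subseteq[T]$ of prescribed size $M\ge K$. The log-determinant of the error covariance of the best linear unbiased estimator, called $e_3$ in [1], is

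$$e_3(\mathcal T)=-\log\det\big(\boldsymbol\Psi_{\mathcal T}^H\,\mathbf R[\mathcal T]^{-1}\boldsymbol\Psi_{\mathcal T}\big)-\sum_{k=1}^K\log|V_{ik}|^2. \tag{1}$$

The *excess error* of $\mathcal T$ is $e_3(\mathcal T)$ minus its minimum over all schedules. An excess error of $\epsilon$ thus means a determinant $e^\epsilon$ times the optimal one.

We allow covariances of the form

$$\mathbf R=\mathbf D+\mathbf H,\qquad \kappa^{-1}\mathbf I\preceq\mathbf R\preceq\mathbf I, \tag{2}$$

where $\mathbf D\succeq0$ is diagonal and $\mathbf H\succeq0$ is real Hankel. Rescaling $\mathbf R$ does not affect the excess error, so $\kappa$ is simply a bound on the condition number. White observation noise has $\kappa=1$.

The other two noise models of [1], in the original signal and in the active frequencies, give positive semidefinite Hankel covariances when $\mathbf S$ is real symmetric. Suppose that the three noises are independent, with powers $\sigma_1^2,\sigma_2^2,\sigma_3^2$, and that $\|\mathbf S\|\le1$. Then (2) holds, after rescaling, with $\kappa=1+T(\sigma_2^2+\sigma_3^2)/\sigma_1^2$.

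### B. Example: Evenly spaced shifts

Even spacing can be far from optimal. Take white noise and $M=K$, and let the active eigenvalues tend to $1$. Up to a common factor, $|\det\boldsymbol\Psi_{\mathcal T}|$ tends to $\prod_{j<l}|t_j-t_l|$. For large $T$, the best schedules then approach the Fekete points of an interval. The equilibrium and uniform measures on $[0,1]$ have logarithmic energies $\log4$ and $3/2$. Hence, letting $T$ and then $K$ grow, the best evenly spaced schedule has excess error $(3/2-\log4+o(1))K^2$.

## III. Structure of the aggregations on undirected graphs

In this section and the next, the active eigenvalues are real. No assumption is made on their signs, sizes or separation. Let $\mathbf P$ be the orthogonal projector onto the range of $\boldsymbol\Psi$. We first show that this range is nearly invariant under multiplication by the time index. We then deduce that every cut of $\mathbf P$ has low numerical rank.

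### A. Multiplication by the time index

**Lemma 1.** *Let $\boldsymbol\Theta:=\mathrm{diag}(0,1,\dots,T-1)$. For every integer $m\ge1$, the matrix $\mathbf X:=\mathbf P\boldsymbol\Theta(\mathbf I-\mathbf P)$ is within $22\,T^32^{-m}$ of a matrix of rank $O(m\log T)$. The implied constant is absolute.*

*Proof.* Identify $\mathbb R^T$ with the polynomials of degree less than $T$, and set $Q(z):=\prod_k(z-\lambda_k)$. Then

$$\ker\mathbf P=\{Qp:\deg p<T-K\},\qquad \boldsymbol\Theta f=zf'.$$

We approximate $zQ'/Q=\sum_k z/(z-\lambda_k)$ on a circle by a rational function of low degree.

The intervals of radius $1/(4T^2)$ around the numbers $|\lambda_k|$ have total length less than $1/T$. Hence there is a radius $\rho\in[1,1+1/T]$ such that

$$d_k:=\big||\lambda_k|-\rho\big|\ge\frac1{4T^2}\quad\text{for all }k.$$

On the circle $|z|=\rho$ we have $|z-\lambda_k|\ge d_k$.

If $|\lambda_k|\ge2\rho$, replace $z/(z-\lambda_k)$ by $-\sum_{j=1}^m(z/\lambda_k)^j$. The error on the circle is at most $2^{-m}$.

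Group the remaining eigenvalues by the sign of $\lambda_k$ (counting zero as positive), the sign of $|\lambda_k|-\rho$, and the dyadic interval containing $d_k$. There are $n_c=O(\log T)$ groups. The *center* of a group is its member $c$ with the largest distance, denoted $d_c$. Because the eigenvalues are real, each member satisfies $|\lambda_k-c|=d_c-d_k\le d_c/2$. Therefore

$$\left|\frac z{z-\lambda_k}-\sum_{j=0}^{m-1}\frac{z(\lambda_k-c)^j}{(z-c)^{j+1}}\right|=\left|\frac z{z-\lambda_k}\right|\left|\frac{\lambda_k-c}{z-c}\right|^m\le8T^22^{-m}$$

on the circle. Summing over $k$ gives a real rational function $\varphi$ with

$$|zQ'/Q-\varphi|\le8T^32^{-m}\quad\text{for }|z|=\rho. \tag{3}$$

Its finite poles lie at the centers and have order at most $m$. Moreover, $\varphi=O(z^m)$ at infinity.

Let $\mathcal V$ consist of the polynomials $f=Qp$ such that $\deg p<T-K-m$ and $p$ vanishes to order $m$ at every center. This subspace has codimension at most $m(n_c+1)$ in $\ker\mathbf P$. For $f\in\mathcal V$,

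$$zf'=Q\,(zp'+\varphi p)+u,\qquad u:=(zQ'/Q-\varphi)f .$$

The function $zp'+\varphi p$ is a polynomial of degree less than $T-K$. So the first term lies in $\ker\mathbf P$, and $u$ is a polynomial of degree less than $T$.

For such polynomials, Parseval's identity shows that the root mean square on $|z|=\rho$ lies between $1$ and $\rho^T\le e$ times the norm of the coefficients. By (3),

$$\|\mathbf Xf\|=\|\mathbf Pu\|\le8e\,T^32^{-m}\|f\|\qquad(f\in\mathcal V).$$

Since $\mathbf X$ vanishes on the range of $\mathbf P$ and $8e<22$, the claim follows. ∎

### B. Coupling between early and late shifts

**Proposition 1.** *For every $s$ and every integer $m\ge1$, the cut of $\mathbf P$ at $s$ is within $45\,T^42^{-m}$ of a matrix of rank $O(m^2\log^2T)$. The implied constant is absolute.*

*Proof.* We have $\boldsymbol\Theta\mathbf P-\mathbf P\boldsymbol\Theta=\mathbf X^T-\mathbf X$. Lemma 1 therefore gives

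$$(t-t')P_{tt'}=Y_{tt'}+E_{tt'},$$

where $\mathbf Y$ has rank $O(m\log T)$ and $|E_{tt'}|\le44\,T^32^{-m}$.

Restrict all matrices to $t\ge s>t'$, and group the rows by the dyadic interval containing $t-s+1$. If $c$ is the last row in the group of $t$, then $q_{tt'}:=(c-t)/(c-t')$ lies in $[0,1/2]$. Define

$$C_{tt'}:=\sum_{j=0}^{m-1}\frac{(c-t)^j}{(c-t')^{j+1}}=\frac{1-q_{tt'}^m}{t-t'}\in[0,1].$$

Each group of rows contributes at most $m$ to the rank, so $\mathbf C$ has rank $O(m\log T)$. Thus $\mathbf Y\circ\mathbf C$ has rank $O(m^2\log^2T)$. Finally,

$$P_{tt'}-Y_{tt'}C_{tt'}=E_{tt'}C_{tt'}+q_{tt'}^mP_{tt'}$$

has modulus at most $45\,T^32^{-m}$. The spectral norm is at most $T$ times the largest entry. ∎

### C. Discussion

Let the columns of $\mathbf U$ be an orthonormal basis of the range of $\boldsymbol\Psi$ that diagonalizes the energy in the first $s$ shifts. Denote these energies by $\mu_k\in[0,1]$. The nonzero singular values of the cut are the nonzero numbers $\sqrt{\mu_k(1-\mu_k)}$. By Proposition 1, at most $O(\log^2T\,\log^2(T/\eta))$ of the $\mu_k$ lie in $[\eta,1-\eta]$, however large $K$ is. The other basis signals live almost entirely before, or almost entirely after, shift $s$.

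This fails for complex eigenvalues. If they are the $K$-th roots of unity, $T=2K$ and $s=K$, then every $\mu_k$ equals $1/2$.

## IV. Near-optimal selection in the presence of noise

We now decide on the shifts one at a time. Section IV-A shows that few partial schedules need to be stored when all cuts have low rank. Section IV-B applies this to a regularized version of (1) and then removes the regularization.

### A. Pruned search over schedules

**Lemma 2.** *Let $\mu,\epsilon\in(0,1]$, and set $\gamma:=\epsilon\mu/(4T^2)$ and $\eta:=\gamma\mu/(16T)$. Let $\mathbf L_1,\mathbf L_2$ be real symmetric $T\times T$ matrices with spectra in $[\mu,2]$. Suppose that each of their cuts is within $\eta$ of a matrix of rank at most $r$, where $r\ge1$. Then*

$$v(\mathcal T):=\log\det\mathbf L_1[\mathcal T]-\log\det\mathbf L_2[\mathcal T]$$

*can be maximized over $|\mathcal T|=M$, up to an additive error $\epsilon/2$, with $(T/\epsilon\mu)^{O(r^2)}$ arithmetic operations.*

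*Proof.* At stage $s$, write $\mathcal F:=[T]\setminus[s]$. The *state* of a set $\mathcal A\subseteq[s]$ is the pair

$$\mathbf Z_j(\mathcal A):=\mathbf L_j[\mathcal F,\mathcal A]\,\mathbf L_j[\mathcal A]^{-1}\mathbf L_j[\mathcal A,\mathcal F],\qquad j=1,2.$$

The distance between two states is the larger of the two Frobenius distances.

Start with the list containing only the empty set. At stage $s=1,\dots,T$, replace each listed set $\mathcal A$ by $\mathcal A$ and $\mathcal A\cup\{s-1\}$. Then scan the sets of each size in decreasing order of $v$. Keep a set only if its state is at distance more than $\gamma$ from the states of all sets of that size already kept. At the end, return the set of size $M$.

We first bound the error. For $\mathcal B\subseteq\mathcal F$,

$$\det\mathbf L_j[\mathcal A\cup\mathcal B]=\det\mathbf L_j[\mathcal A]\cdot\det\big((\mathbf L_j[\mathcal F]-\mathbf Z_j(\mathcal A))[\mathcal B]\big).$$

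The Schur complement in the last factor is at least $\mu\mathbf I$. Two such complements at distance at most $\gamma$ are each at most $1+\gamma/\mu$ times the other in the semidefinite order. Their log-determinants on $\mathcal B$ therefore differ by at most $T\gamma/\mu$.

If $\mathcal A$ is discarded because of $\mathcal A'$, then $|\mathcal A'|=|\mathcal A|$ and $v(\mathcal A')\ge v(\mathcal A)$. Hence

$$v(\mathcal A'\cup\mathcal B)\ge v(\mathcal A\cup\mathcal B)-2T\gamma/\mu$$

for every completion $\mathcal B$. Over $T$ stages, the best attainable value drops by at most $2T^2\gamma/\mu=\epsilon/2$.

We next bound the size of the list. Let $\boldsymbol\Pi_j$ project onto the range of the rank-$r$ approximation to the cut of $\mathbf L_j$ at $s$. Then $\|(\mathbf I-\boldsymbol\Pi_j)\mathbf L_j[\mathcal F,\mathcal A]\|\le\eta$ for every $\mathcal A\subseteq[s]$. Consequently,

$$\|\mathbf Z_j-\boldsymbol\Pi_j\mathbf Z_j\boldsymbol\Pi_j\|_F\le4\sqrt T\,\eta/\mu\le\gamma/4 .$$

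The projected states of the kept sets of one size are thus $\gamma/2$-separated. They lie in a normed space of dimension at most $2r^2$. Since $0\preceq\mathbf Z_j\preceq2\mathbf I$, they also lie in the ball of radius $2\sqrt T$. Comparing volumes, there are at most $(1+8\sqrt T/\gamma)^{2r^2}$ of them.

The projectors are used only in this count. The algorithm needs only Schur complements, squared Frobenius norms, and comparisons of ratios of determinants. ∎

### B. Guarantee on the error

**Proposition 2.** *Suppose that the active eigenvalues are real and that the noise satisfies (2). For every $K\le M\le T$ and $\epsilon\in(0,1]$, a deterministic algorithm finds a schedule with excess error at most $\epsilon$ using*

$$\exp\big(O(\log^9(\kappa T/\epsilon))\big)$$

*arithmetic operations. For rational data, all the numbers involved have length polynomial in $T$ and in the length of the input.*

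*Proof.* Write $\mathbf P=\mathbf U\mathbf U^T$ with $\mathbf U^T\mathbf U=\mathbf I$, and let $\mathbf u_t^T$ be row $t$ of $\mathbf U$. Set

$$\mathbf J_{\mathcal T}:=\mathbf U_{\mathcal T}^T\mathbf R[\mathcal T]^{-1}\mathbf U_{\mathcal T}.$$

By (1), $e_3(\mathcal T)=-\log\det\mathbf J_{\mathcal T}$ up to an additive constant. With $\delta:=\epsilon/(8\kappa^2T^2)$, Sylvester's determinant identity gives

$$\det(\delta\mathbf I+\mathbf J_{\mathcal T})=\delta^{K-M}\,\frac{\det\big((\delta\mathbf R+\mathbf P)[\mathcal T]\big)}{\det\mathbf R[\mathcal T]}. \tag{4}$$

Take $\mathbf L_1=\delta\mathbf R+\mathbf P$, $\mathbf L_2=\mathbf R$ and $\mu=\delta/\kappa$ in Lemma 2. The cuts of $\mathbf D$ vanish. By [12, Sec. 5], every real positive semidefinite $T\times T$ Hankel matrix of norm at most one is within $2^{-m}$ of a matrix of rank $O(m\log T)$. (The semidefinite case follows from the definite one by continuity.) Combine this with Proposition 1, taking $m$ to be a large enough multiple of $\log(\kappa T/\epsilon)$. The hypothesis of Lemma 2 then holds with $r=O(\log^4(\kappa T/\epsilon))$.

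Within the stated number of operations, we obtain a schedule $\mathcal T$ that maximizes (4) up to a factor $e^{\epsilon/2}\le2$. The claim on lengths holds because $\mathbf P=\boldsymbol\Psi(\boldsymbol\Psi^T\boldsymbol\Psi)^{-1}\boldsymbol\Psi^T$ and the entries of the states are ratios of minors.

It remains to show that $\delta$ has little effect at $\mathcal T$. We use an exchange argument of the kind applied to local search in [8]. Put

$$\mathbf F:=\delta\mathbf I+\mathbf U_{\mathcal T}^T\mathbf U_{\mathcal T},\qquad\tau_{ab}:=\mathbf u_a^T\mathbf F^{-1}\mathbf u_b .$$

Exchange $a\in\mathcal T$ for $b\notin\mathcal T$. If $\mathbf R$ were the identity, this would multiply (4) by

$$\omega_{ab}=(1-\tau_{aa})(1+\tau_{bb})+\tau_{ab}^2 .$$

To compare with the actual noise, recall that for $\mathbf L\succ0$ and $b\notin\mathcal A$,

$$\frac{\det\mathbf L[\mathcal A\cup\{b\}]}{\det\mathbf L[\mathcal A]}=\min\{\mathbf y^T\mathbf L\mathbf y:\ y_b=1,\ \mathrm{supp}\,\mathbf y\subseteq\mathcal A\cup\{b\}\}.$$

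This quantity is monotone and homogeneous in $\mathbf L$. The effect of the exchange on a determinant is a quotient of two such quantities, with $\mathcal A=\mathcal T\setminus\{a\}$. Moreover,

$$\kappa^{-1}(\delta\mathbf I+\mathbf P)\preceq\mathbf L_1\preceq\delta\mathbf I+\mathbf P,\qquad\kappa^{-1}\mathbf I\preceq\mathbf L_2\preceq\mathbf I.$$

So the exchange multiplies (4) by at least $\omega_{ab}/\kappa^2$. Near-optimality of $\mathcal T$ forces $\omega_{ab}\le2\kappa^2$.

Summing over $a\in\mathcal T$ gives

$$\sum_{a\in\mathcal T}\omega_{ab}=(M-K+\delta\,\mathrm{tr}\,\mathbf F^{-1})(1+\tau_{bb})+\tau_{bb}-\delta\,\mathbf u_b^T\mathbf F^{-2}\mathbf u_b\ \ge\ \tau_{bb},$$

because $\mathbf u_b^T\mathbf F^{-2}\mathbf u_b\le\tau_{bb}\,\mathrm{tr}\,\mathbf F^{-1}$. Thus $\tau_{bb}\le2\kappa^2M$ for $b\notin\mathcal T$, while $\tau_{bb}\le1$ for $b\in\mathcal T$. It follows that

$$\mathrm{tr}\,\mathbf F^{-1}=\sum_{b\in[T]}\tau_{bb}\le2\kappa^2T^2 .$$

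Since $\mathbf R\preceq\mathbf I$, we have $\delta\mathbf I+\mathbf J_{\mathcal T}\succeq\mathbf F$. Therefore

$$\frac{\det\mathbf J_{\mathcal T}}{\det(\delta\mathbf I+\mathbf J_{\mathcal T})}\ge1-\delta\,\mathrm{tr}(\delta\mathbf I+\mathbf J_{\mathcal T})^{-1}\ge1-\frac\epsilon4\ge e^{-\epsilon/2}.$$

For every other schedule $\mathcal T'$, we conclude that

$$\det\mathbf J_{\mathcal T}\ge e^{-\epsilon}\det(\delta\mathbf I+\mathbf J_{\mathcal T'})\ge e^{-\epsilon}\det\mathbf J_{\mathcal T'}.\qquad ∎$$

**Remark 1.** Running the algorithm at every admissible node and comparing the values of (1) optimizes the node and the schedule jointly, with the same guarantee.

## V. Hardness for directed graphs and space-shift sampling

Throughout this section, the noise is white, $M=K$, and $\xi\in(0,1)$ is fixed. The task is then to maximize a $K\times K$ minor of the observation matrix. We encode an independent set problem in the samples that are *discarded*, and realize the encoding in two ways.

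### A. Independent sets as discarded samples

Computing the clique number of a circulant graph, given by its adjacency matrix, is NP-hard [16]. By complementation, so is computing its independence number $\alpha$. Let $\mathbf A$ be the adjacency matrix of such a graph on $[n]$, with at least one edge. It has the form $A_{ab}=\chi_{|a-b|}$. Set

$$\beta:=\frac1{4n},\qquad h:=\frac{\beta^2}{2n},\qquad g(z)=\sum_jg_jz^j:=1+h+\beta\sum_{j=1}^{n-1}\chi_j(z^j+z^{-j}).$$

For $j\in\mathbb Z$, define the vector $\mathbf w_j:=(g_{j-a})_{a\in[n]}$.

Call a matrix with $n$ rows a *test matrix* if two conditions hold:

i) Up to sign, each column is zero, a canonical vector, or some $\mathbf w_j$.

ii) Up to sign, all canonical vectors and all of $\mathbf w_0,\dots,\mathbf w_{n-1}$ occur as columns.

**Lemma 3.** *Let $\boldsymbol\Phi$ have $K$ linearly independent columns. Suppose that its left null space is the row space of a matrix $\mathbf B$ that is, up to permutations, a direct sum of $\ell$ test matrices. Let $\mathcal T_0$ be the complement of a set of columns of $\mathbf B$ forming a signed identity matrix. Then*

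$$\max_{|\mathcal T|=K}|\det\boldsymbol\Phi_{\mathcal T}|=(1+h)^{\ell\alpha}\,|\det\boldsymbol\Phi_{\mathcal T_0}|. \tag{5}$$

*Proof.* The maximal minors of $\boldsymbol\Phi$ and the complementary maximal minors of $\mathbf B$ are proportional in modulus. A nonzero maximal minor of $\mathbf B$ is, up to sign, a product of maximal minors of its blocks. It thus suffices to show that the largest such minor of a test matrix has modulus $(1+h)^\alpha$.

For $a\in[n]$, say that $\pm\mathbf w_a$ and the $a$-th canonical vector, with either sign, have *type* $a$. A column not of type $a$ has modulus at most $\beta$ in row $a$. Every column has norm at most $1+1/(16n)$. If a choice of $n$ columns misses type $a$, expand along row $a$ and apply Hadamard's inequality to the cofactors. This gives $|\det|\le n\beta e^{1/16}<1$.

Otherwise, there is exactly one column of each type. Let $\mathcal X$ be the set of types for which $\pm\mathbf w_a$ is chosen. The minor has modulus $\det\big((1+h)\mathbf I+\beta\mathbf A[\mathcal X]\big)$, and this matrix is positive definite. If $\mathcal X$ is independent, the value is $(1+h)^{|\mathcal X|}$. If $\mathcal X$ contains an edge, Fischer's inequality bounds the value by

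$$(1+h)^n\Big(1-\frac{\beta^2}{(1+h)^2}\Big)\le e^{nh-\beta^2/2}=1.\qquad ∎$$

Both constructions below have $K\le5n\ell$. Choose $\ell$, polynomial in $n$, so that $\ell h>(5n\ell)^{1-\xi}+4$. Increasing $\alpha$ by one raises twice the logarithm of (5) by

$$2\ell\log(1+h)\ge\ell h>K^{1-\xi}+4. \tag{6}$$

Given $|\det\boldsymbol\Phi_{\mathcal T_0}|$, locating that quantity in an interval of length $K^{1-\xi}+4$ therefore determines $\alpha$.

### B. Sampling in the time domain

**Proposition 3.** *Let $\mathbf S$ be the adjacency matrix of the directed cycle on $N$ nodes. Let the frequency support and the horizon $T\le N$ be part of the input. Unless $\mathrm P=\mathrm{NP}$, no algorithm running in time polynomial in $N$ guarantees excess error at most $K^{1-\xi}$.*

*Proof.* Define

$$Q_0(z):=1+z^{2n}g(z)+z^{4n},\qquad Q(z):=Q_0(z^\ell),\qquad K:=4n\ell,\qquad T:=5n\ell .$$

We first use the roots of $Q$ as eigenvalues, and then round them to roots of unity.

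On the unit circle,

$$e^{-2n\mathrm i\theta}Q_0(e^{\mathrm i\theta})=2\cos2n\theta+g(e^{\mathrm i\theta}).$$

The last term is real, has modulus less than $1.6$, and has derivative at most $n/4$ in modulus. The sum therefore alternates in sign at the points $\theta=j\pi/(2n)$. So $Q_0$ has $4n$ simple roots on the circle. At each of them $|\sin2n\theta|\ge0.6$, which gives $|Q_0'|\ge2.4n-n/4\ge2n$. Thus $Q$ has $K$ distinct unimodular roots $\lambda_k$, with $|Q'(\lambda_k)|\ge K/2$.

The left null space of the corresponding $\boldsymbol\Psi$ is spanned by the coefficient vectors of $z^aQ$, for $a\in[n\ell]$. Sorting rows and columns modulo $\ell$ gives $\ell$ copies of the matrix whose rows represent $z^aQ_0$, for $a\in[n]$. In that matrix, the first $n$ columns and the last $n$ columns form identities. Every other column $t$ equals $\mathbf w_{t-2n}$. So it is a test matrix, and (5) holds with $\mathcal T_0=[K]$. The number $|\det\boldsymbol\Psi_{[K]}|^2$ is the modulus of the discriminant of $Q$, and can be computed exactly.

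Now put $N:=1000T^3$. By bisection, find $N$-th roots of unity $\tilde\lambda_k$ with $|\tilde\lambda_k-\lambda_k|\le2\pi/N$. Let $\tilde{\boldsymbol\Psi}$ be their Vandermonde matrix. Its entries differ from those of $\boldsymbol\Psi$ by at most $2\pi T/N$.

The rows of $\boldsymbol\Psi_{[K]}^{-1}$ are the coefficients of the Lagrange polynomials $Q(z)/\big((z-\lambda_k)Q'(\lambda_k)\big)$. The moduli of the coefficients of $Q$ sum to at most $4$, so these entries are at most $8/K$ in modulus. Hence $\tilde{\boldsymbol\Psi}=\boldsymbol\Psi+\mathbf E\boldsymbol\Psi_{[K]}$, where each row of $\mathbf E$ has $\ell_1$ norm at most $16\pi TK/N\le0.051/K$. By multilinearity in the rows,

$$\big|\det\tilde{\boldsymbol\Psi}_{\mathcal T}-\det\boldsymbol\Psi_{\mathcal T}\big|\le(e^{0.051}-1)\max_{\mathcal T'}|\det\boldsymbol\Psi_{\mathcal T'}|$$

for every $\mathcal T$. The two optimal values thus agree within $6\%$. In particular, the $\tilde\lambda_k$ are distinct, and they form a frequency support on the cycle.

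Given a schedule $\mathcal T$ with excess error at most $K^{1-\xi}$, compute $\log|\det\tilde{\boldsymbol\Psi}_{\mathcal T}|^2$ to within $1$. Polynomially many bits suffice, since this determinant is at least $2^{-\mathrm{poly}(n)}$ in modulus. By (6), the result determines $\alpha$. ∎

**Remark 2.** The cycle above is longer than the horizon. For general directed graphs, hardness also holds with $T=N$. Multiply $Q$ by a monic polynomial with $T-K$ distinct rational roots in $(0,1)$, and let $\mathbf S$ be the companion matrix of the product. Its eigenvectors are $(1,\lambda,\dots,\lambda^{T-1})^T$, and the roots of $Q$ are its $K$ eigenvalues of largest modulus. Sampling at the first node gives the unrounded instance.

### C. Sampling at two nodes

In the space-shift scheme of [1], samples may be taken at several nodes. Consider choosing $K$ of the $2T$ aggregations available at two given nodes. Here we only require that the two records together determine the signal, so $T$ may be smaller than $K$.

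**Proposition 4.** *Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm guarantees excess error at most $K^{1-\xi}$ for two-node selection. This holds even if $\mathbf S$ is rational, symmetric and positive definite, its spectrum is simple, and its $K$ largest eigenvalues are the active ones.*

*Proof.* Let $d$ be the largest index with $g_d\ne0$. Then $q(z):=z^dg(z)$ is a polynomial of degree $2d$. Set

$$T:=(n+2d)\ell,\qquad K:=(n+4d)\ell,\qquad N:=2K+2,\qquad\lambda_k:=N+1-k .$$

Let $\mathbf a\in\mathbb Q^K$ be the all-ones vector, let $\mathbf b:=(q(\lambda_k^\ell))_{k=1}^K$, and put $\nu:=\|\mathbf a\|^2+\|\mathbf b\|^2$. The vectors

$$\big(\mathbf a,\ \mathbf b,\ \tfrac{\nu-1}2,\ 0\big),\qquad\big(\mathbf b,\ -\mathbf a,\ 0,\ \tfrac{\nu-1}2\big)$$

are orthogonal and have the rational norm $(\nu+1)/2$. Normalize them. Two Householder reflections complete them to a rational orthogonal matrix $\mathbf V$, of which they are the first two rows. Take $\mathbf S:=\mathbf V\,\mathrm{diag}(\lambda_1,\dots,\lambda_N)\mathbf V^T$, and sample at nodes 1 and 2.

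Up to a common scalar, the rows of the observation matrix $\boldsymbol\Phi$ are the evaluations at $\lambda_1,\dots,\lambda_K$ of

$$z^t\quad\text{and}\quad z^tq(z^\ell),\qquad t\in[T].$$

The degrees of these polynomials cover exactly $0,\dots,K-1$, so $\boldsymbol\Phi$ has rank $K$. Its left null space has dimension $2T-K=n\ell$.

For $t\in[n\ell]$, the polynomial $z^tq(z^\ell)$ has degree less than $T$. Hence sample $t$ at node 2 is a combination of samples at node 1. These $n\ell$ relations are independent, and so form a basis of the left null space. Modulo $\ell$, they split into $\ell$ identical blocks. In each block, node 1 contributes the columns $-\mathbf w_{t-d}$ for $t\in[n+2d]$. Node 2 contributes the canonical vectors and zero columns.

Each block is therefore a test matrix. All the determinants are rational and can be computed exactly, so (5) and (6) complete the reduction. ∎

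## VI. Conclusions

The selection of aggregation samples was studied under the log-determinant metric. At one node of an undirected graph, early and late aggregations were shown to be coupled through few directions, uniformly in the spectrum and the bandwidth. This gave a quasi-polynomial approximation scheme for every sample budget. On the directed cycle, and at two nodes of an undirected graph, even a nearly exponential approximation factor was shown to be NP-hard. Unless NP has quasi-polynomial algorithms, the first problem is thus strictly easier to approximate than the other two.

The running time in Proposition 2 is a complexity bound, and no claim of practical efficiency is made. We have not determined whether polynomial time suffices for all real spectra, or whether the cycle remains hard when $T=N$. The mean square error is also not covered, since the exchange argument that removes the regularization is specific to the determinant.
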